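# Critical Budgets for Prediction-Guided Active Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Prediction-Guided Active Experiment (PGAE) of Ao, Chen and Simchi-Levi (2024), an experimenter samples $T$ units, obtains a prediction for each, and observes the outcomes of $n=\gamma T$ of them. We determine how small $n$ can be before their efficiency bound becomes uniformly unattainable. With $K$ strata and $M$ prediction values, the best worst-case ratio of mean squared error to the bound, over all adaptive PGAE designs and all estimators, is $1+\Theta(\kappa^{1/3}+\kappa)$, where $\kappa=\min(KM,n)T/n^2$. PGAE therefore needs $n\gg\sqrt{KMT}$. A design that reads the prediction before deciding to experiment needs only $n\gg\sqrt{KT}+KM$, and as $\gamma\to0$ no design needs less. This separation occurs on populations where first-order theory assigns no value to reading the prediction. For $d$ continuous covariates and a joint density of smoothness $s\ge1$, the critical experimental ratio is $T^{-s/(2s+d+1)}$ for PGAE and $T^{-s/(2s+d)}$ over all designs. Two batches and an unbiased estimator attain each threshold.

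## 1. Introduction

Predictions are most valuable to an experimenter when they can replace almost all actual experiments. Ao, Chen and Simchi-Levi (2024), henceforth ACS, formalize this with two design choices: a sampling distribution for the covariate, and a probability of experimenting given the covariate. They minimize the semiparametric variance bound over both choices. They then propose an adaptive scheme for reaching the minimum $V^*$ when the population and the experimental ratio $\gamma=n/T$ are fixed and $T\to\infty$.

If the predictor has mean squared error $O(\gamma)$, then $V^*$ stays bounded as $\gamma\to0$. The bound then promises an error of order $1/T$ from far fewer than $T$ experiments. However, an accurate predictor rarely shows its mistakes, and the design has to be learned from those mistakes.

This raises two questions. (1) For which budgets can a PGAE design reach $V^*$ without knowing the population? (2) How much smaller can the budget be for other designs? The table gives our answers. Each condition is necessary and sufficient for the worst-case ratio of mean squared error to $V^*/T$ to tend to one.

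| Model | PGAE designs | All designs |
|---|---|---|
| $K$ strata, $M$ prediction values | $n\gg\sqrt{KMT}$ | $n\gg\sqrt{KT}+KM$ (as $\gamma\to0$) |
| $d$ covariates, smoothness $s$ | $\gamma\gg T^{-s/(2s+d+1)}$ | $\gamma\gg T^{-s/(2s+d)}$ (for $s\ge1$) |

The two columns differ only in whether the decision to experiment may use the current unit's prediction. A PGAE design can meet a rare prediction value many times without ever testing it. The asymptotic variance ignores this event, but it can make the error polynomially larger than the bound.

We first treat the stratified setting and then the smooth setting. In both we obtain the exact order of the loss of PGAE, with no logarithmic factors, on either side of the threshold. The lower bounds allow fully sequential designs and arbitrary, possibly biased, estimators.

### 1.1 Related Work

Three lines of research bear on these results.

**Adaptive Experimentation.** Armstrong (2022) and Li and Simchi-Levi (2026) extend efficiency bounds to sequential designs. The latter also obtain second-order rates, with assignment probabilities bounded away from zero. Zhao (2023) studies competitive ratios for adaptive Neyman allocation.

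The closest lower bound is due to Carpentier and Munos (2012), for stratified sampling without predictions. They show that a proxy for the risk of the stratified sample mean exceeds its oracle value by order $K^{1/3}n^{-4/3}$, and they match this up to a logarithmic factor. The cube-root trade-off and the use of rare Bernoulli outcomes come from their work. Their rate suggests that $n\gg K$ suffices. We show that with two budgets it does not, and we bound the actual risk of every estimator.

**Prediction-Powered Inference.** Building on Angelopoulos et al. (2023), Zrnic and Candès (2024) and Fisch et al. (2024) use model outputs to allocate labels. Kluger and Bates (2026) treat multiwave designs whose labelling probabilities do not vanish. These papers aim to lower the first-order variance, whereas our separation arises where that variance cannot be lowered. Mani et al. (2025) compute the finite-sample cost of tuning a particular estimator. Our quota estimator is an online form of double sampling for stratification (Neyman 1938, Rao 1973).

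**Attainability of Efficiency Bounds.** For a fixed design, Robins and Ritov (1997) and Mou et al. (2022) show that a rich outcome model can put the efficiency bound out of reach. The error caused by unobserved cells also appears in Li et al. (2015). We use this mechanism against an experimenter who chooses both the covariates and the experiments adaptively. We combine it with the van Trees argument (Gill and Levit 1995) to retain the exact leading constant.

## 2. Model

### 2.1 Basic Setup

A unit has a covariate $X$ with known law $q$, a prediction $F$, and an outcome $Y\in[0,1]$. The conditional law $P$ of $(F,Y)$ given $X$ is unknown. Write $\langle g\rangle=\int g\,dq$, $\mu(x)=\mathbb E[Y\mid X=x]$ and $\tau(x,f)=\mathbb E[Y\mid X=x,F=f]$. The target is $\theta=\langle\mu\rangle$. Define $a,b\ge0$ by
$$
a(x)^2=\operatorname{Var}(\tau(X,F)\mid X=x),\qquad b(x)^2=\mathbb E[\operatorname{Var}(Y\mid X,F)\mid X=x].
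$$

An *allocation* is a pair of functions $(u,w)$ with $0\le w\le u$, $\langle u\rangle=1$ and $\langle w\rangle\le\gamma$. It represents the sampling distribution $p=uq$ and the experimental probability $\pi=w/u$. With the convention $0/0=0$, the ACS bound and its optimal value are
$$
V(a,b;u,w)=\Big\langle \frac{a^2}{u}+\frac{b^2}{w}\Big\rangle,\qquad V^*(P)=V^*(a,b)=\inf_{(u,w)}V(a,b;u,w).
$$
By Cauchy–Schwarz,
$$
V^*\ge\langle a\rangle^2+\langle b\rangle^2/\gamma,\qquad\text{with equality if }\ \gamma b/\langle b\rangle\le a/\langle a\rangle .\tag{1}
$$
We retain the constraint $\pi\le1$ and the factor $1/\gamma$, which are absent from the optimal value displayed in Theorem 2 of ACS.

### 2.2 Two Classes of Experiments

A *procedure* runs for at most $T$ steps. At step $t$ it chooses $X_t$, and a fresh pair $(F_t,Y_t)$ is drawn from $P(\cdot\mid X_t)$. It observes $F_t$, chooses $\Delta_t\in\{0,1\}$, and observes $Y_t$ if $\Delta_t=1$. Its choices may use all earlier observations and independent randomness. It must satisfy $\mathbb E\sum_t\Delta_t\le n$ for every $P$ in the model, and it ends with an estimate $\hat\theta$.

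A procedure is a *PGAE procedure* if $\Delta_t$ is chosen without using $F_t$. This allows any adaptive sequence $(p_t,\pi_t)$ as in ACS. We hold the predictor fixed. Our lower bounds also apply when it is retrained, since one may take the side information $W$ of ACS to equal $F$.

For a model $\mathcal P$, define
$$
\rho_X=\inf_{\text{PGAE procedures}}\ \sup_{P\in\mathcal P}\frac{T\,\mathbb E_P(\hat\theta-\theta)^2}{V^*(P)} .
$$
Define $\rho_{XF}\le\rho_X$ in the same way, with the infimum over all procedures. Both use the same benchmark $V^*$.

Throughout, $\gamma\le1/2$, and every model requires an informative predictor: $\langle a\rangle\ge1/10$. Hence $V^*\ge1/100$. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, are absolute in the stratified setting. They depend only on $(s,d,L)$ in the smooth setting. We write $C_0$ for a sufficiently large such constant.

## 3. Stratified Setting

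In this section $q$ is uniform on $K\ge3$ strata and $F$ takes $M\ge3$ possible values. Apart from $\langle a\rangle\ge1/10$, the law $P$ is arbitrary.

### 3.1 The Limit of PGAE

**Theorem 1.** *Suppose $\min(KM,n)\ge C_0$, and let $\kappa=\min(KM,n)\,T/n^2$. Then*
$$
\rho_X-1\asymp\kappa^{1/3}+\kappa .
$$
*In particular, $\rho_X\to1$ if and only if $n/\sqrt{KMT}\to\infty$.*

To see where $\kappa$ comes from, give about $KM$ stratum–prediction cells a population mass of order $1/n$ each. Let the outcome in each cell be deterministic but unknown. These cells add nothing to $b$. A PGAE procedure leaves a constant fraction of them untested, which costs a squared error of order $KM/n^2$.

The cube root appears because the oracle would place no experiments in those strata. Moving a fraction $\varepsilon$ of the experiments there causes a relative loss of order $\varepsilon$ elsewhere, and leaves a loss of order $\kappa/\varepsilon^2$.

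### 3.2 The Limit of All Designs

**Theorem 2.** *Suppose $C_0\le K\le n$, and let $\lambda=KT/n^2$.*

*(a) $\rho_{XF}-1\gtrsim\min\{\lambda^{1/3}+\lambda^{1/2},\,K\}$.*

*(b) If $n\ge C_0KM$, then $\rho_{XF}-1\lesssim\min\{(\lambda+KM/n)^{1/3}+\lambda^{1/2},\,K\}$. This matches (a) when $M\le T/n$.*

*(c) Along any sequence with $\gamma\to0$, we have $\rho_{XF}\to1$ if and only if $n/(\sqrt{KT}+KM)\to\infty$.*

The remaining obstacle is to find where the predictor errs. Suppose it errs at a rate of order $K/n$ in an unknown fraction $\nu$ of the strata. No procedure can locate most of these strata, so $T$ times its risk is at least of order $\nu\lambda$. The oracle pays only $O(1+\nu^2\lambda)$. Taking $\nu\asymp\lambda^{-1/2}$ gives the square root.

The gap between the two theorems can be very large. Fix $K\ge C_0$, and let $M\asymp\sqrt T$ and $n\asymp\sqrt T\log T$. Then
$$
\rho_{XF}\to1,\qquad \rho_X\asymp\sqrt T/\log^2T .
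$$
For comparison, discarding the predictions altogether gives a ratio of order at most $T/n\asymp\sqrt T/\log T$.

In the populations that force this value of $\rho_X$, the variance $\operatorname{Var}(Y\mid X,F)$ depends on $X$ alone. An oracle therefore gains nothing by letting $\pi$ depend on $F$, and the separation is invisible in the first-order variance.

### 3.3 Designs That Attain the Limits

We first show that the design problem is stable, even where $a$ or $b$ vanishes.

**Lemma 1.** *Let $a,b,a',b'\ge0$ be bounded, let $(u,w)$ be an allocation, and let $0<\varepsilon<1$. Put $(u_\varepsilon,w_\varepsilon)=(1-\varepsilon)(u,w)+\varepsilon(1,\gamma)$. Then*
$$
V(a,b;u_\varepsilon,w_\varepsilon)\le\frac{V(a',b';u,w)}{1-\varepsilon}+\frac{\langle(a-a')^2+(b-b')^2/\gamma\rangle}{\varepsilon},\tag{2}
$$
$$
\sqrt{V^*(a,b)}\le\sqrt{V^*(a',b')}+\langle(a-a')_+\rangle+\langle(b-b')_+\rangle/\sqrt\gamma .\tag{3}
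$$

Given estimates $(\hat a,\hat b)$ and $\varepsilon\le1/4$, take an allocation that is optimal for $(\hat a,\hat b)$ up to a factor $1+\varepsilon$. Mix it with $(1,\gamma)$ as in Lemma 1, and call the result $(u,w)$ the *plug-in allocation*. Applying (2) once in each direction gives
$$
V(a,b;u,w)\le(1+C\varepsilon)V^*(a,b)+C\mathcal E/\varepsilon,\qquad \mathcal E=\langle(\hat a-a)^2+(\hat b-b)^2/\gamma\rangle.\tag{4}
$$

Next we estimate $a$ and $b$. To *select at rate $\pi\in(0,1]$* from a sequence means to select its $i$th item if $\lceil\pi i\rceil>\lceil\pi(i-1)\rceil$. Exactly $\lceil\pi j\rceil$ of the first $j$ items are selected, and the first item always is. An *$(N,\pi)$-pilot* in one stratum has three steps.

**Step 1:** Sample $N$ units. Within each prediction value $l$, group consecutive arrivals into pairs. Select pairs at rate $\pi$, and experiment on the members of selected pairs as they arrive.

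**Step 2:** Let $N_l$ be the number of arrivals with value $l$. Let $\hat\tau_l$ be the mean of their observed outcomes, or zero if $N_l=0$. If $N_l\ge2$, let $\hat v_l$ be the mean of $(Y-Y')^2/2$ over the complete selected pairs.

**Step 3:** Set
$$
\hat\mu=\sum_l\frac{N_l}{N}\hat\tau_l,\qquad \hat a^2=\sum_l\frac{N_l}{N}(\hat\tau_l-\hat\mu)^2,\qquad \hat b^2=\sum_{l:N_l\ge2}\frac{N_l}{N}\hat v_l .
$$

**Lemma 2.** *The pilot uses at most $\pi N+3M$ experiments, and*
$$
\mathbb E(\hat a-a)^2\lesssim\frac{M}{\pi N},\qquad \mathbb E(\hat b-b)^2\lesssim\min\Big\{b^2,\frac1{\pi N}\Big\}+\frac MN .
$$
*If $\pi=1$, then also $\mathbb E(\hat\mu-\mu)^2\le1/N$ and $\sum_l\mathbb P(F=l)\,\mathbb E(\hat\tau_l-\tau_l)^2\le M/N$.*

The error in $\hat b$ is the one that (4) divides by $\gamma$. In that error, $M$ is divided by the number of sampled units $N$, which is much larger than $\pi N$. This is what removes $M$ from the square-root threshold.

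**Algorithm 1 (two-batch PGAE).**

1. Experiment on every unit in a pilot of at most $2\varepsilon n$ units. Compute $\hat a,\hat b,\hat\mu,\hat\tau$ and the plug-in allocation $(u,w)$.
2. Draw $T'=\lfloor(1-2\varepsilon)T\rfloor$ units from $uq$. Experiment on each with probability $\pi=w/u$.
3. From the second batch, return the one-step estimator of ACS:
$$
\hat\theta=\langle\hat\mu\rangle+\frac1{T'}\sum_t\frac{U_t}{u(X_t)},\qquad U_t=\hat\tau(X_t,F_t)-\hat\mu(X_t)+\frac{\Delta_t\,(Y_t-\hat\tau(X_t,F_t))}{\pi(X_t)} .
$$

**Algorithm 2 (two-batch quota design).**

1. Run a $(\lceil\varepsilon T/K\rceil,\gamma)$-pilot in every stratum. Compute the plug-in allocation $(u,w)$.
2. In stratum $k$, sample $T_k=\lceil(1-2\varepsilon)Tu_k/K\rceil$ new units. Within each prediction value, select units for experiment at rate $\pi_k=w_k/u_k$.
3. Let $T_{kl}$ be the number of new units in cell $(k,l)$, and let $\bar Y_{kl}$ be the mean of their observed outcomes. Return $\hat\theta=K^{-1}\sum_{k,l}(T_{kl}/T_k)\bar Y_{kl}$.

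## 4. Smooth Setting

Now let $q$ be uniform on $[0,1]^d$, with $F\in[0,1]$ and $Y\in\{0,1\}$. Let $g_y(x,f)$ be the conditional density of $(F,Y)$ at $(f,y)$ given $X=x$. We assume that $g_0$ and $g_1$ are $s$-Hölder. That is, with $\ell=\lceil s\rceil-1$, their derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. We take $L$ larger than a constant depending on $(s,d)$.

For $D\in\{d,d+1\}$, define
$$
\kappa_D=\frac{n^{-s/(s+D)}}{\gamma}=\Big(\frac{T^{-s/(2s+D)}}{\gamma}\Big)^{\frac{2s+D}{s+D}},\qquad e_D=\frac{s+D}{3s+2D}.
$$

**Theorem 3.** *For every $s>0$ and $n\ge C_0$,*
$$
\rho_X-1\asymp\kappa_{d+1}^{\,e_{d+1}}+\kappa_{d+1}.
$$
*In particular, $\rho_X\to1$ if and only if $\gamma\,T^{s/(2s+d+1)}\to\infty$.*

**Theorem 4.** *For every $s>0$ and $n\ge C_0$,*
$$
\rho_{XF}-1\gtrsim\min\{\kappa_d^{\,e_d}+\kappa_d^{1/2},\ n^{d/(s+d)}\}.
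$$
*If $s\ge1$, then $\rho_{XF}\to1$ if and only if $\gamma\,T^{s/(2s+d)}\to\infty$.*

PGAE thus pays for the prediction as if it were one more covariate. Quotas remove that dimension, and no further reduction is possible. With one covariate and Lipschitz densities, PGAE needs $n\gg T^{3/4}$, while the best design needs $n\gg T^{2/3}$. These statements are uniform in $P$, so they are compatible with efficiency at each fixed population.

## 5. Conclusion

We have found the experimental budget at which the PGAE efficiency bound becomes uniformly attainable, and the exact order of the loss of PGAE on both sides of it. Letting the current prediction determine whether to experiment lowers this budget by a polynomial factor. A two-batch quota design reaches the lowest possible threshold.

For unrestricted designs, the upper and lower rates match in the range given in Theorem 2(b). Elsewhere we determine only the threshold, and for $s<1$ we prove only its necessity. We have not optimized the constants.

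## Appendix A. Proof of Main Results

### A.1 Proof of Lemma 1

Use $(x+y)^2/(\alpha+\beta)\le x^2/\alpha+y^2/\beta$ with $a=a'+(a-a')$ and $b=b'+(b-b')$. Integrating gives (2).

The same inequality, applied to a mixture of two arbitrary allocations, gives
$$
V^*(a_1+a_2,b_1+b_2)\le \frac{V^*(a_1,b_1)}{1-\varepsilon}+\frac{V^*(a_2,b_2)}{\varepsilon}.
$$
Optimizing over $\varepsilon$ shows that $\sqrt{V^*}$ is subadditive. It is also monotone in $(a,b)$. The choice $u\propto a$ gives $V^*(a,0)=\langle a\rangle^2$. The choice $u\propto b$, $w=\gamma u$ gives $V^*(0,b)=\langle b\rangle^2/\gamma$. These facts imply (3). ∎

### A.2 Proof of Lemma 2

Value $l$ uses at most $2\lceil\pi\lceil N_l/2\rceil\rceil\le\pi N_l+3$ experiments. It yields at least $\pi N_l/2$ outcomes. If $N_l\ge2$, it yields at least $\pi N_l/3$ complete pairs. Selection depends only on the predictions, so given the predictions the observed outcomes are independent with their usual conditional laws.

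We use the following fact. If $U\ge0$ has mean $m$ and variance at most $\alpha m$, then
$$
\mathbb E(\sqrt U-\sqrt m)^2\le\alpha.\tag{5}
$$
Indeed, $(\sqrt U-\sqrt m)^2\le(U-m)^2/m$ when $m>0$.

*The estimate $\hat b$.* Let $v_l=\operatorname{Var}(Y\mid F=l)$ within the stratum, and set
$$
b_1^2=\sum_{l:N_l\ge2}\frac{N_l}{N}v_l,\qquad b_2^2=\sum_l\frac{N_l}{N}v_l .
$$
The variable $(Y-Y')^2/2$ has mean $v_l$ and variance at most $v_l/2$. Given the predictions, $\hat b^2$ therefore has mean $b_1^2$ and variance at most $3b_1^2/(2\pi N)$. Also, $b_2^2$ has mean $b^2$ and variance at most $b^2/N$. Finally, $(b_2-b_1)^2\le b_2^2-b_1^2\le M/N$.

By (5), $\mathbb E(\hat b-b)^2\lesssim1/(\pi N)+M/N$. Since $\mathbb E\hat b^2\le b^2$, we also have $\mathbb E(\hat b-b)^2\le2b^2$. The two bounds give the claim.

*The estimate $\hat a$.* Define $a_1$ like $\hat a$, with $\tau_l$ in place of $\hat\tau_l$. A weighted standard deviation is a seminorm bounded by the weighted $L^2$ norm. Hence
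$$
\mathbb E(\hat a-a_1)^2\le\mathbb E\sum_l\frac{N_l}{N}(\hat\tau_l-\tau_l)^2\le\frac{M}{\pi N}.
$$
Let $a_2^2=\sum_l(N_l/N)(\tau_l-\mu)^2$. Then $|a_1-a_2|\le|\sum_l(N_l/N)\tau_l-\mu|$, and the right side has second moment at most $1/N$. The variable $a_2^2$ has mean $a^2$ and variance at most $a^2/N$, so (5) completes the bound.

*The case $\pi=1$.* Here $\hat\mu$ is a sample mean. Moreover,
$$
\mathbb E(\hat\tau_l-\tau_l)^2\le\mathbb E\frac1{N_l+1}\le\frac1{(N+1)\mathbb P(F=l)}.\qquad∎
$$

### A.3 Proof of the Lower Bounds in Theorems 1–4

One construction serves all four theorems. It combines a two-parameter family, which already forces a risk close to $V^*/T$, with $J$ hidden bits.

**Construction.** Fix a set $\mathcal X_0$ with $q(\mathcal X_0)\ge1/6$. Fix functions $\chi,\zeta$ of $x$, with values in $[0,1]$, such that
$$
q(\chi=1)\ge2/3,\qquad \zeta=1\text{ where }\chi>0,\qquad \zeta=0\text{ on }\mathcal X_0 .
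$$
In the stratified model, let $\mathcal X_0$ consist of $\lfloor K/3\rfloor$ strata, and let $\chi=\zeta$ be the indicator of its complement. In the smooth model, let $\mathcal X_0=\{x_1\ge5/6\}$, and take fixed $C^\infty$ functions of $x_1$. Put $\sigma=\sqrt\gamma\,\chi$, so that $\cos\sigma\ge3/4$.

Each prediction is either *common*, with a sign $Z=\pm1$, or *rare*. In the stratified model, two values are common and $M-2$ are rare. In the smooth model, the two signs correspond to fixed smooth densities supported in $(0,1/3)$ and $(2/3,1)$, and the middle third is rare.

The parameters are $\phi,\psi\in[-\delta,\delta]$, with $0\le\delta\le1/10$, and $\xi\in\{0,1\}^J$. Given $X=x$, the prediction is rare with probability $R(x)$. Otherwise its sign has mean $\sin\phi$, and $Y$ is binary with
$$
\mathbb E[2Y-1\mid x,F]=Z\cos\big(\sigma(x)-Z\psi\zeta(x)\big).\tag{6}
$$
On $\mathcal X_0$, this says that $Y=\mathbf 1\{Z=1\}$. For a small $r>0$, we insert the bits in one of two ways.

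* **Family A (rare predictions).** Take functions $G_1,\dots,G_J\ge0$ with disjoint supports in $\mathcal X_0\times\{\text{rare values}\}$. The rare part of $F$ has conditional density $\sum_jG_j(x,\cdot)$, with total mass $R(x)\le r$. Where $G_j>0$, set $Y=\xi_j$.
* **Family B (rare errors).** Let $R=0$. Take functions $0\le G_j\le r$ with disjoint supports in $\mathcal X_0$, each support having $q$-measure at most $1/J$. On $\mathcal X_0$, replace (6) for $Z=-1$ by $\mathbb P(Y=1\mid x,F)=\sum_j\xi_jG_j(x)$.

In both families, all $G_j$ must have the same total mass $\omega\ge cr/J$. Note that $J\omega\le r$.

Call $(J,r)$ *available* if $r\le c_1$ and $J$ is a positive integer no larger than the entry below. Here $c_1\le1/10$ is a small constant.

| | Family A | Family B |
|---|---|---|
| Stratified | $c_1KM$ | $c_1K$ |
| Smooth | $c_1r^{-(d+1)/s}$ | $c_1r^{-d/s}$ |

For an available pair, we build the $G_j$ from disjoint pieces of equal mass.

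In the stratified model, the pieces for Family A are the rare cells over $\mathcal X_0$, each with conditional probability $r/(M-2)$. The pieces for Family B are the strata of $\mathcal X_0$, each with height $r$.

In the smooth model, let $D=d+1$ for Family A and $D=d$ for Family B. Pack the relevant region with order $r^{-D/s}$ cubes of side $r^{1/s}$. Place in each a rescaled copy, of height $r$, of a fixed $C^\infty$ bump.

In each case, form $J$ groups of equal size that together contain at least half of the pieces. Let $G_j$ be the sum over group $j$.

Any sum of the smooth bumps has bounded $s$-Hölder norm. Hence so do $R$, $g_0$ and $g_1$, with a bound depending only on $(s,d)$. The two common values of $\tau$ differ by $\cos\sigma\cos(\psi\zeta)$ off $\mathcal X_0$, and by at least $1-r$ on $\mathcal X_0$. This gives $a\ge1/10$ everywhere. All these laws therefore belong to the model.

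**Prior.** Let all parameters be independent. The bits are Bernoulli$(\nu)$ with $\nu\le1/2$. If $\delta>0$, give $\phi$ and $\psi$ the squared-cosine density on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information at most $10/\delta^2$. Expectations in the rest of this subsection include the prior.

Fix a procedure, and let $zn$ be its expected number of experiments in $\mathcal X_0$. Then $0\le z\le1$. Put
$$
V_0=\frac{\langle\cos\sigma\rangle^2}{4}+\frac{\langle\sin\sigma\rangle^2}{4\gamma},\qquad \eta=(n\gamma)^{-1/3},\qquad\bar\xi=\frac1J\sum_j\xi_j .
$$
Each term of $V_0$ lies between an absolute positive constant and $1/4$.

**Lemma 3.** *(i) We have $\sqrt{V^*}\le\sqrt{V_0}+\delta/\sqrt\gamma+\bar\xi\sqrt{r/\gamma}$. The last term can be dropped in Family A.*

*(ii) Let $\Gamma=T\,\mathbb E\operatorname{Var}(\theta\mid\text{data},\xi)$. For PGAE procedures in Family A, and for all procedures in Family B,*
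$$
T\,\mathbb E(\hat\theta-\theta)^2\ge\Gamma+c\nu\frac{Tr^2}{J}\Big(1-\frac{rnz}{J}\Big)_+ .
$$
*For all procedures in Family A, the same holds with $(1-nz/J)_+$ as the last factor.*

*(iii) If $\eta\le1/10$ and $\delta=\eta\sqrt\gamma$, then $\Gamma\ge V_0+cz-C(\eta+r)$ for every procedure.*

*Proof of (i).* We have
$$
\frac{\gamma\sin\sigma}{\langle\sin\sigma\rangle}\le\frac{3\gamma}{2}\le\frac34\le\frac{\cos\sigma}{\langle\cos\sigma\rangle}.
$$
By (1), $V^*(\frac12\cos\sigma,\frac12\sin\sigma)=V_0$.

Off $\mathcal X_0$, (6) gives $a=\frac12\cos\phi\cos\sigma\cos(\psi\zeta)$ and $b\le\frac12\sin\sigma+\delta$. On $\mathcal X_0$ we have $a\le\frac12=\frac12\cos\sigma$. There $b=0$ in Family A, and $b^2\le\sum_j\xi_jG_j$ in Family B. Now apply (3).

*Proof of (ii).* The design contributes only parameter-free factors to the likelihood. Every other factor involves at most one of $\phi,\psi,\xi_1,\dots,\xi_J$. The posterior is therefore a product measure. From (6),
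$$
2\theta-1=\sin\phi\,\langle(1-R)\cos\sigma\cos(\psi\zeta)\rangle+\sin\psi\,\langle\sin\sigma\rangle+
\begin{cases}\omega\sum_j(2\xi_j-1)&\text{in Family A},\\[2pt] (1-\sin\phi)\,\omega\sum_j\xi_j&\text{in Family B}.\end{cases}\tag{7}
$$
Given the data, $\mathbb E[\theta\mid\text{data},\xi]$ is thus affine in $\sum_j\xi_j$, with slope at least $\omega/4$. The law of total variance gives
$$
T\,\mathbb E(\hat\theta-\theta)^2\ge T\,\mathbb E\operatorname{Var}(\theta\mid\text{data})\ge\Gamma+\frac{T\omega^2}{16}\sum_j\mathbb E\operatorname{Var}(\xi_j\mid\text{data}).\tag{8}
$$

Say that bit $j$ is *exposed* once an experiment returns $Y=1$ at a unit with $G_j>0$, and also with $Z=-1$ in Family B. Only bits equal to one can be exposed. While bit $j$ is unexposed, each likelihood factor involving it is no larger at $\xi_j=1$ than at $\xi_j=0$. Its posterior mean is then at most $\nu$.

We next bound the conditional probability that an experiment in $\mathcal X_0$ exposes a new bit.

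* In Family B it is at most $\nu r$, because $G_j\le r$.
* In Family A it is at most $\nu$ for any procedure.
* In Family A it is at most $\nu r$ for a PGAE procedure. Indeed, given the past, $X_t$ and $\Delta_t=1$, the prediction is rare with probability at most $r$, independently of $\xi$.

In the first and third cases, the expected number of exposed bits is at most $\nu rnz$. The expected number of unexposed bits equal to one is then at least $\nu(J-rnz)$. Each such bit differs from its posterior mean by at least $1/2$. Therefore
$$
\sum_j\mathbb E\operatorname{Var}(\xi_j\mid\text{data})\ge\tfrac14\nu\,(J-rnz)_+ .
$$
In the second case, replace $rnz$ by $nz$. Substituting into (8) and using $\omega\ge cr/J$ proves (ii).

*Proof of (iii).* Let $S_\phi$ and $S_\psi$ be the partial derivatives of the log of the prior density times the likelihood. A $\pm1$ variable with mean $\sin\phi$ has Fisher information one. Likewise, an outcome drawn from (6) has information at most $\zeta(x)^2$ about $\psi$, and this is zero on $\mathcal X_0$.

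Given the parameters, the scores of successive signs and outcomes are martingale differences. The two prior scores are independent and centered. Hence
$$
\mathbb ES_\phi S_\psi=0,\qquad\mathbb ES_\phi^2\le T+10/\delta^2,\qquad\mathbb ES_\psi^2\le n(1-z)+10/\delta^2 .
$$

Let $\tilde\theta=\mathbb E[\theta\mid\text{data},\xi]$. Integration by parts gives $\mathbb E[(\tilde\theta-\theta)S_\phi]=\mathbb E\,\partial_\phi\theta$, and similarly for $\psi$. Since $1/\delta^2=\eta n$, Bessel's inequality yields
$$
\Gamma=T\,\mathbb E(\tilde\theta-\theta)^2\ge\frac{(\mathbb E\,\partial_\phi\theta)^2}{1+10\eta}+\frac{(\mathbb E\,\partial_\psi\theta)^2}{\gamma\,(1-z+10\eta)} .
$$
By (7),
$$
2\partial_\phi\theta\ge\langle\cos\sigma\rangle-C(\delta+r),\qquad 2\partial_\psi\theta\ge\langle\sin\sigma\rangle-C\delta .
$$
Now use $1/(1+y)\ge1-y$ for $y>-1$, together with $c\le\langle\sin\sigma\rangle^2/\gamma\le1$. This proves (iii). ∎

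In the next lemma, $\rho$ means $\rho_X$ for Family A and $\rho_{XF}$ for Family B.

**Lemma 4.** *(i) There are constants $\nu_0,\varepsilon_0,C'>0$ with the following property. Suppose $\varepsilon\le\varepsilon_0$ and $n\gamma\varepsilon^3\ge C'$. If $r=\gamma\varepsilon^2/\nu_0$ and $J=\lceil2\varepsilon nr\rceil$ form an available pair, then $\rho-1\ge c\varepsilon$.*

*(ii) Suppose $(J,J/(2n))$ is available and $\kappa'=JT/n^2\ge1$. Then $\rho\ge c\kappa'$ in Family A, and $\rho\ge c\min\{\sqrt{\kappa'},J\}$ in Family B.*

*Proof.* The worst-case ratio of a procedure is at least $T\,\mathbb E(\hat\theta-\theta)^2/\mathbb EV^*$.

(i) Take $\nu=\nu_0$ and $\delta=\eta\sqrt\gamma$. Since $2\varepsilon nr\le J\le4\varepsilon nr$, Lemma 3 gives
$$
T\,\mathbb E(\hat\theta-\theta)^2\ge V_0+cz+c\varepsilon\Big(1-\frac z{2\varepsilon}\Big)_+-C(\eta+r)\ge V_0+\frac{c\varepsilon}2-C\Big(\eta+\frac{\varepsilon^2}{\nu_0}\Big).
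$$
Because $\mathbb E\bar\xi^2\le\mathbb E\bar\xi=\nu_0$, it also gives
$$
\mathbb EV^*\le V_0+C(\eta+\sqrt{\nu_0}\,\varepsilon+\varepsilon^2).
$$
The constants here do not depend on $\nu_0$, and $\eta\le\varepsilon/C'^{1/3}$. Choose $\nu_0$ small, then $\varepsilon_0$ small, then $C'$ large. The first bound then exceeds the second by at least $c\varepsilon/4$, and $\mathbb EV^*\le1$.

(ii) Take $\delta=0$ and $r=J/(2n)$. Lemma 3(ii) gives $T\,\mathbb E(\hat\theta-\theta)^2\ge c\nu\kappa'$. In Family A, take $\nu=1/2$ and use $V^*\le1/2$. In Family B, $r/\gamma=\kappa'/2$, so
$$
\mathbb EV^*\le1+\kappa'\,\mathbb E\bar\xi^2\le1+\kappa'(\nu^2+\nu/J).
$$
Taking $\nu=1/(2\sqrt{\kappa'})$ finishes the proof. ∎

**Completion of the lower bounds.** Make the following choices.

| Result | Family | $J_*$ | $e$ |
|---|---|---|---|
| Theorem 1 | A | $\min(KM,n)$ | $1/3$ |
| Theorem 2(a) | B | $K$ | $1/3$ |
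| Theorem 3 ($D=d+1$) | A | $n^{D/(s+D)}$ | $e_D$ |
| Theorem 4 ($D=d$) | B | $n^{D/(s+D)}$ | $e_D$ |

Let $\kappa_*=J_*/(n\gamma)$. This equals $\kappa$, $\lambda$ or $\kappa_D$ in the respective theorem. By enlarging $C_0$, we may assume that $J_*$ exceeds any required constant.

*Case $\kappa_*\ge C_1$, for a large constant $C_1$.* Take $J=\lfloor c_2J_*\rfloor$ with $c_2$ small. The pair $(J,J/(2n))$ is available in each row. Lemma 4(ii) gives $\rho\gtrsim\kappa_*$ in Family A and $\rho\gtrsim\min\{\sqrt{\kappa_*},J_*\}$ in Family B. For large $C_1$ and $C_0$ these bounds exceed two, so they also hold for $\rho-1$.

*Case $\kappa_*<C_1$.* Take $\varepsilon=c_3\kappa_*^e$ with $c_3$ small, and let $(J,r)$ be as in Lemma 4(i). Then $\varepsilon\le\varepsilon_0$ and $r\le c_1$.

In the stratified model, $n\gamma\varepsilon^3=c_3^3J_*\ge C'$, and $J\le4c_3^3J_*/\nu_0\le c_1J_*$.

In the smooth model, $\kappa_*\ge J_*/n=J_*^{-s/D}$. Hence
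$$
n\gamma\varepsilon^3=c_3^3J_*\kappa_*^{D/(3s+2D)}\ge c_3^3J_*^{2/3}\ge C' .
$$
Moreover,
$$
Jr^{D/s}\le C\,n\gamma^{(s+D)/s}\varepsilon^{(3s+2D)/s}=C\,c_3^{(3s+2D)/s}\le c_1 .
$$

The pair is therefore available in both models, and Lemma 4(i) gives $\rho-1\gtrsim\kappa_*^e$. Since $e<1/2$, the two cases give all four lower bounds. ∎

### A.4 Proof of Theorem 1

Only the upper bound remains. Algorithm 1 is a PGAE procedure. It samples at most $T$ units and uses at most $2\varepsilon n+\gamma T'\le n$ experiments in expectation.

Condition on the pilot. The estimator is unbiased, and
$$
\mathbb E[U_t^2\mid X_t,F_t,Y_t]=(Y_t-\hat\mu)^2+(1/\pi-1)(Y_t-\hat\tau)^2 .
$$
It follows that
$$
\mathbb E[U_t^2\mid X_t]\le a^2+\frac{b^2}{\pi}+(\hat\mu-\mu)^2+\frac{\mathbb E[(\hat\tau-\tau)^2\mid X_t]}{\pi}.
$$
Define
$$
\mathcal E'=\big\langle(\hat a-a)^2+(\hat b-b)^2+(\hat\mu-\mu)^2+\mathbb E_F[(\hat\tau-\tau)^2\mid x]\big\rangle .
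$$
Use $u\ge\varepsilon$, $w\ge\varepsilon\gamma$ and (4), and then average over the pilot. Provided $\varepsilon n\ge1$, we obtain
$$
T\,\mathbb E(\hat\theta-\theta)^2\le(1+C\varepsilon)V^*+\frac{C\,\mathbb E\mathcal E'}{\varepsilon\gamma}.\tag{9}
$$
This inequality holds in both models.

If $n<8KM$, the mean of $n$ outcomes sampled from $q$ has ratio at most $25/\gamma\lesssim\kappa$.

Otherwise take $\varepsilon=\frac14\min\{1,\kappa^{1/3}\}$, so that $\varepsilon n\ge KM$. Run a $(\lceil\varepsilon n/K\rceil,1)$-pilot in each stratum. Lemma 2 gives $\mathbb E\mathcal E'\lesssim KM/(\varepsilon n)$. By (9),
$$
\rho_X-1\lesssim\varepsilon+\kappa/\varepsilon^2\lesssim\kappa^{1/3}+\kappa .
$$
Finally, $\kappa\ge2$ whenever $KM\ge n$. Thus $\kappa\to0$ exactly when $KMT/n^2\to0$. ∎

### A.5 Proof of Theorem 2

Part (a) was proved in Section A.3.

*Part (b).* Run Algorithm 2 with $\varepsilon=\frac14\min\{1,(\lambda+KM/n)^{1/3}\}$. For large $C_0$ we have $\varepsilon n\ge6KM$. The algorithm samples at most $(1-\varepsilon)T+2K\le T$ units. Its number of experiments is always at most
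$$
(\varepsilon n+K+3KM)+\big((1-2\varepsilon)n+K+KM\big)\le n .
$$

Condition on the pilot and on the predictions in the second batch. Each nonempty cell has $\lceil\pi_kT_{kl}\rceil\ge1$ observed outcomes. Let $v_{kl}$ be the outcome variance in the cell. The estimate for stratum $k$ has conditional mean $\sum_l(T_{kl}/T_k)\tau(k,l)$, and conditional variance at most $\sum_lT_{kl}v_{kl}/(\pi_kT_k^2)$.

Averaging over the predictions, this estimate is unbiased with variance at most $(a_k^2+b_k^2/\pi_k)/T_k$. The strata are independent given the pilot. By (4),
$$
T\,\mathbb E(\hat\theta-\theta)^2\le\frac{\mathbb EV(a,b;u,w)}{1-2\varepsilon}\le(1+C\varepsilon)V^*+\frac{C\,\mathbb E\mathcal E}{\varepsilon}.
$$

Apply Lemma 2 with $\gamma N\ge\varepsilon n/K$. Using $\min\{b^2,y\}\le b\sqrt y$ and $\langle b\rangle\le\sqrt{\gamma V^*}$, we get
$$
\mathbb E\mathcal E\lesssim\frac{KM}{\varepsilon n}+\min\Big\{\frac\lambda\varepsilon,\sqrt{\frac{V^*\lambda}{\varepsilon}}\Big\}.
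$$
If $\lambda+KM/n\le1$, the first entry of the minimum gives an excess ratio $O((\lambda+KM/n)^{1/3})$. Otherwise $\varepsilon=1/4$, and the second entry gives $O(1+\sqrt\lambda)$. The assumption on $\langle a\rangle$ was used only to bound $V^*$ below by a constant.

For the bound $O(K)$, omit the pilot and take $(u,w)=(1,\gamma)$ and $\varepsilon=1/4$. By (1),
$$
\langle a^2+b^2/\gamma\rangle\le K\big(\langle a\rangle^2+\langle b\rangle^2/\gamma\big)\le KV^* .
$$

*Part (c).* Sufficiency follows from (a) and (b).

Conversely, suppose $\rho_{XF}\to1$. Part (a) forces $\lambda\to0$. Hence $\eta\to0$ and $n\to\infty$. Suppose that $KM\ge\alpha n$ along a subsequence, for some fixed $\alpha\in(0,1]$. Use Family A with
$$
\nu=1/2,\qquad r=\gamma^{1/4},\qquad J=\lfloor c_1\alpha n\rfloor,\qquad\delta=\eta\sqrt\gamma .
$$
The pair $(J,r)$ is eventually available. Lemma 3 gives $V^*\le V_0+o(1)$. It also shows that every procedure satisfies
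$$
T\,\mathbb E(\hat\theta-\theta)^2\ge V_0+cz+c\gamma^{-1/2}(1-nz/J)_+-o(1)\ge V_0+\frac{cJ}{2n}-o(1).
$$
This contradicts $\rho_{XF}\to1$. Hence $KM/n\to0$. ∎

### A.6 Proof of Theorem 3

Only the upper bound remains. We first control all four pilot errors by one Hellinger distance.

**Lemma 5.** *Let $g,\hat g$ be two conditional densities, and let $\hat a,\hat b,\hat\mu,\hat\tau$ be computed from $\hat g$. Put $h(x)^2=\sum_y\int(\sqrt{g_y}-\sqrt{\hat g_y})^2\,df$. At every $x$,*
$$
|\hat b-b|\le h,\qquad \mathbb E_F[(\hat\tau-\tau)^2\mid x]\le h^2,\qquad|\hat a-a|\le2h,\qquad|\hat\mu-\mu|\le2h .
$$

*Proof.* Norms below are $L^2$ norms in $(f,y)$.

We have $b=\min_t\|(y-t(f))\sqrt g\|$, where $t$ ranges over $[0,1]$-valued functions. Each of these norms changes by at most $h$ when $g$ is replaced by $\hat g$. This proves the first claim.

Fix $f$. Let $\alpha$ and $\hat\alpha$ be the polar angles of $v=(\sqrt{g_0},\sqrt{g_1})$ and $\hat v=(\sqrt{\hat g_0},\sqrt{\hat g_1})$. Assign angle zero, and conditional mean zero, to the zero vector. Then $\tau=\sin^2\alpha$, and
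$$
|v|\,|\hat\tau-\tau|\le|v|\,|\sin(\hat\alpha-\alpha)|\le|\hat v-v| .
$$
Squaring and integrating proves the second claim.

The third follows from $a=\min_{t\in[0,1]}\|(\tau-t)\sqrt g\|$, on replacing first $\tau$ and then $g$. The fourth follows from $\sum_y\int|\hat g_y-g_y|\,df\le2h$. ∎

Write $d_H^2(g,\hat g)=\langle h^2\rangle$ for the squared Hellinger distance between the joint laws. We use two published results.

* An $s$-Hölder ball on $[0,1]^D$ has a supremum-norm $\alpha$-net of log-cardinality $O(\alpha^{-D/s})$ (van der Vaart and Wellner 1996, Theorem 2.7.1).
* Given a finite set $\mathcal G$ of densities and $m$ independent observations from any density $g$, there is an estimator $\hat g\in\mathcal G$ with
$$
\mathbb E\,d_H^2(\hat g,g)\lesssim\min_{g'\in\mathcal G}d_H^2(g',g)+\frac{1+\log|\mathcal G|}{m}
$$
(Birgé 2006).

Let $D=d+1$. At the cost of doubling its radius, the net can be chosen inside the model. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, its approximation error in $d_H^2$ is $O(\alpha)$. Taking $\alpha=m^{-s/(s+D)}$ gives
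$$
\mathbb E\,d_H^2(\hat g,g)\lesssim m^{-s/(s+D)} .
$$
This is the familiar Hellinger rate for densities that may vanish (see Birgé 1986).

Run Algorithm 1 with $\varepsilon=\frac14\min\{1,\kappa_D^{e_D}\}$. Since $\varepsilon\ge n^{-1/3}/4$, we have $\varepsilon n\ge1$. Draw $m=\lceil\varepsilon n\rceil$ pilot units from $q$, and compute all pilot estimates from $\hat g$. Lemma 5 and (9) give
$$
\rho_X-1\lesssim\varepsilon+\kappa_D\,\varepsilon^{-1-s/(s+D)}\lesssim\kappa_D^{e_D}+\kappa_D.\qquad∎
$$

### A.7 Proof of Theorem 4

Section A.3 shows that $\rho_{XF}\ge1$ and that $\kappa_d\to0$ is necessary. Suppose now that $s\ge1$ and $\kappa_d\to0$.

Fix a large integer $B$, and let $k=\lceil B\gamma^{-1/s}\rceil$. Partition $[0,1]^{d+1}$ into *coarse* cubes of side $1/k$. Divide these into *fine* cubes of side $1/(kB)$. The fine grid defines $K=(kB)^d$ strata and $M=kB$ prediction values.

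Sampling uniformly within strata gives a stratified problem with the same $\theta$. Its variance components $\bar a,\bar b$ are those of $\bar g$, the average of $g$ over each fine cube.

**Lemma 6.** *As $B\to\infty$, uniformly in $P$ and $\gamma$, we have $\langle|\bar a-a|\rangle\to0$ and $V^*(\bar a,\bar b)\le(1+o(1))\,V^*(a,b)$.*

*Proof.* Since $s\ge1$, the densities are Lipschitz. Thus $d_H^2(g,\bar g)\lesssim1/B$, and Lemma 5 gives $\langle|\bar a-a|\rangle\lesssim B^{-1/2}$.

For $b$ we need a relative bound. Write $b(x)^2=\int\Psi(g_0,g_1)\,df$, where $\Psi(x,y)=xy/(x+y)$ and $\Psi(0,0)=0$. The function $\Psi$ is homogeneous of degree one, and it is nondecreasing and 1-Lipschitz in each argument. It lies between $\frac12\min(x,y)$ and $\min(x,y)$.

Let $\Omega(t)$ be the supremum of the volume of $\{|p|<t\|p\|_\infty\}$, over polynomials $p$ of degree at most $\ell$ on the unit cube. Then $\Omega(t)\to0$ as $t\to0$. Indeed, the unit sphere of this polynomial space is compact, and a nonzero polynomial vanishes only on a null set.

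*One coarse cube.* Let $m_y$ be the maximum of $g_y$ on the cube, and let $m=\min(m_0,m_1)$. By Taylor's theorem, $g_y$ is within
$$
\epsilon_k:=CLk^{-s}\lesssim\gamma B^{-s}
$$
of a polynomial $p_y$ of degree at most $\ell$. By equivalence of norms, $p_y$ oscillates by at most $C\|p_y\|_\infty/B$ on a fine cube. Therefore
$$
\bar g_y\le g_y+Cm_y/B+C\epsilon_k .
$$
For $0<t\le1$, outside a fraction $2\Omega(t)$ of the coarse cube we have $|p_y|\ge t\|p_y\|_\infty$ for both $y$. There,
$$
t\,m_y\le g_y+2\epsilon_k\qquad(y=0,1).\tag{10}
$$

Take $t=B^{-1/2}$. Where (10) holds, $\bar g_y\le(1+Ct)g_y+C\epsilon_k$, and so $\Psi(\bar g)\le\Psi(g)+Ctm+C\epsilon_k$. Elsewhere $\Psi(\bar g)\le m$. The average of $(\Psi(\bar g)-\Psi(g))_+$ over the cube is thus at most $\alpha_Bm+C\epsilon_k$, where
$$
\alpha_B=CB^{-1/2}+2\Omega(B^{-1/2})\to0 .
$$

*Integration over predictions.* Let $Q\subset[0,1]^d$ be a coarse covariate cube. Let $m_Q$ be the mean of $m$ over the $k$ coarse cubes above $Q$. Since $(\bar b-b)_+^2\le(\bar b^2-b^2)_+$,
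$$
\operatorname{avg}_Q(\bar b-b)_+\le\sqrt{\alpha_Bm_Q+C\epsilon_k}.\tag{11}
$$

Now use (10) with a fixed $t_0$ for which $\Omega(t_0)\le1/4$. It gives $\operatorname{avg}_Qb^2\ge(t_0m_Q-2\epsilon_k)/4$. Since $b^2\le m_Q$ on $Q$, we also have $\operatorname{avg}_Qb^2\le\sqrt{m_Q}\operatorname{avg}_Qb$. Together these imply
$$
\sqrt{m_Q}\lesssim\operatorname{avg}_Qb+\sqrt{\epsilon_k}.
$$

Substitute this into (11) and average over $Q$. By (1),
$$
\frac{\langle(\bar b-b)_+\rangle}{\sqrt\gamma}\lesssim\sqrt{\alpha_B}\,\frac{\langle b\rangle}{\sqrt\gamma}+B^{-s/2}\le\sqrt{\alpha_BV^*}+B^{-s/2}.
$$
The lemma follows from (3) and $V^*\ge1/100$. ∎

It remains to check the budget conditions. We have $kB\le2B^2\gamma^{-1/s}$ and $\kappa_d^{(s+d)/s}=\gamma^{-(s+d)/s}/n$. Since $d+1\le s+d$, for fixed $B$,
$$
\max\Big\{\frac{KT}{n^2},\ \frac{KM}{n}\Big\}\le(2B^2)^{d+1}\kappa_d^{(s+d)/s}\to0 .
$$
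For large $B$, Lemma 6 gives $\langle\bar a\rangle\ge1/20$. The proof of Theorem 2(b) then shows that Algorithm 2 has risk at most $(1+o(1))V^*(\bar a,\bar b)/T$, uniformly in $P$. Letting $B\to\infty$ and applying Lemma 6 gives $\limsup\rho_{XF}\le1$. ∎
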